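\documentclass[smallextended,envcountsect]{svjour3}
\smartqed
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\journalname{}

\renewcommand{\H}{\mathcal{H}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\AG}{\operatorname{AG}}

\begin{document}

\title{A Projected Geometric Smoothing for Weakly Convex Optimization with Optimal Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Projected Geometric Smoothing for Weakly Convex Optimization}
\institute{}
\maketitle

\begin{abstract}
We study the minimization of $h(x)+g(Ax)$ over a closed subspace, where $h$ is smooth and $g$ is weakly convex and Lipschitz. An approximate critical point has two errors: a stationarity residual $\epsilon$, and a gap $\delta$ between $Ax$ and the point where $g$ is subdifferentiated. Projected variable smoothing needs $\mathcal{O}(\epsilon^{-2}\delta^{-1})$ iterations, and accelerated methods need $\mathcal{O}(\epsilon^{-2}\delta^{-1/2})$. First, we show that $\mathcal{O}(\epsilon^{-3}+\epsilon^{-1}\log(1/\delta))$ iterations suffice, without any surjectivity or error bound assumption. Hence $k$ iterations give a residual $\mathcal{O}(k^{-1/3})$ with a gap $\mathcal{O}(\exp(-ck^{2/3}))$, where variable smoothing gives a gap $\mathcal{O}(k^{-1/3})$. The main tool is an iteration that decreases the smoothing parameter geometrically and keeps the residual small at every step. Second, we prove that our bound is optimal among deterministic methods whenever $\delta\leq\epsilon^{2}$.
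\keywords{Variable smoothing \and weakly convex optimization \and proximity operator \and oracle complexity}
\end{abstract}

\section{Introduction}
This paper is concerned with the problem
\begin{equation}\label{prob}
\min_{x\in V}F(x):=h(x)+g(Ax).
\end{equation}
Here $\H$ and $\G$ are real Hilbert spaces, $V$ is a closed subspace of $\H$, and $A\colon\H\to\G$ is linear, bounded and nonzero. The function $h$ has a Lipschitz gradient, and $g$ is weakly convex and Lipschitz. A method that accesses $g$ through its proximity operator obtains subgradients at points $z$ that are in general different from $Ax$. Its goal is therefore a pair $(x,z)\in V\times\G$ such that
\begin{equation}\label{crit}
d(-\nabla h(x),A^{*}\partial g(z)+N_{V}(x))\leq\epsilon\quad\text{and}\quad\|Ax-z\|\leq\delta.
\end{equation}
We call such a pair \emph{$(\epsilon,\delta)$-critical}, and we call the two left-hand sides the \emph{residual} and the \emph{gap}. The gap matters in its own right. In the constrained LASSO, for instance, $x$ is feasible and $z$ is thresholded, and the gap measures how far we are from one point with both properties.

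For $V=\H$, B\"ohm and Wright \cite{BW} obtained \eqref{crit} with $\delta=\epsilon$ in $\mathcal{O}(\epsilon^{-3})$ iterations of variable smoothing. L\'opez-Rivera, P\'erez-Aros and Vilches \cite[Theorem~3.1]{LPV} treated a general subspace and introduced a parameter $\alpha\in\left]0,1\right[$ that trades one error against the other. After $k$ iterations, their best residual is $\mathcal{O}(k^{-(1-\alpha)/2})$ and their gap is $\mathcal{O}(k^{-\alpha})$. This corresponds to $\mathcal{O}(\epsilon^{-2}\delta^{-1})$ iterations.

When $g$ is convex, \eqref{prob} is a nonconvex--concave minimax problem. Accelerated proximal point methods then give $\mathcal{O}(\epsilon^{-2}\delta^{-1/2})$, up to logarithms \cite{KM,OLR}. This is the best bound that we know in the literature for two independent tolerances. For smooth minimax problems with equal tolerances, Pan, Zheng and Li \cite{PZL} proved that the optimal order is $\epsilon^{-5/2}$. For stationarity of the Moreau envelope of the value function, the optimal order is $\epsilon^{-3}$ \cite{PZL}; see also \cite{DP,WGY,ZXS}. Other results need more structure, such as a well-conditioned operator \cite{LLX}, an error bound \cite{XYLY}, or the Kurdyka--\L ojasiewicz property \cite{Tao,XLP}.

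We show that the polynomial trade-off stops at $\delta=\epsilon^{2}$. Under the assumptions on $h$, $g$, $A$ and $V$ of \cite[Theorem~3.1]{LPV}, and with $F$ bounded below on $V$, we find an $(\epsilon,\delta)$-critical pair in
\begin{equation}\label{bound}
\mathcal{O}\left(\epsilon^{-2}\min\{\delta^{-1/2},\epsilon^{-1}\}+\epsilon^{-1}\log(1/\delta)\right)
\end{equation}
iterations. As in \cite{LPV}, the pair has the form $(x,\prox_{\mu g}(Ax))$. The table gives the order of the residual after $k$ iterations for a prescribed gap. A dash means that the bound does not tend to zero.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\hline
Gap & \cite{LPV} & \cite{KM,OLR} & This paper\\
\hline
$k^{-\alpha}$, $0<\alpha\leq 2/3$ & $k^{-(1-\alpha)/2}$ & $k^{-(2-\alpha)/4}$ & $k^{-(2-\alpha)/4}$\\
$k^{-\alpha}$, $2/3<\alpha<1$ & $k^{-(1-\alpha)/2}$ & $k^{-(2-\alpha)/4}$ & $k^{-1/3}$\\
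$k^{-\alpha}$, $1\leq\alpha<2$ & -- & $k^{-(2-\alpha)/4}$ & $k^{-1/3}$\\
$\exp(-ck^{2/3})$ & -- & -- & $k^{-1/3}$\\
\hline
\end{tabular}
\end{center}
For $\delta\geq\epsilon^{2}$, and in particular for $\delta=\epsilon$, the order in \eqref{bound} is the known one. Our contribution is the range $\delta\leq\epsilon^{2}$. There we also prove a matching lower bound, so the deterministic complexity is $\Theta(\epsilon^{-3}+\epsilon^{-1}\log(1/\delta))$.

The closest antecedent of the logarithmic term is recursive regularization \cite{AZ,DD,Fos}. For convex problems with stochastic subgradients, it makes gradients small at a cost of $\epsilon^{-2}$ times a power of the logarithm of the smoothness parameter. We use a different mechanism, a single loop with an indefinite energy, which gives the optimal factor $\epsilon^{-1}$ and the first power of the logarithm.

Section~\ref{sec_pre} fixes the notation. Section~\ref{sec_alg} analyzes the geometric smoothing iteration, and Section~\ref{sec_epoch} combines it with a warm start to prove \eqref{bound}. Section~\ref{sec_low} contains the lower bounds. Two applications are given in Section~\ref{sec_app}, and Section~\ref{sec_conc} concludes. Auxiliary results are collected in the Appendix.

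\section{Preliminaries}\label{sec_pre}
Throughout, $\nabla h$ is $L_{\nabla h}$-Lipschitz, $g\colon\G\to\R$ is $L_{g}$-Lipschitz with $L_{g}>0$, and $g+\frac{\rho}{2}\|\cdot\|^{2}$ is convex for some $\rho\geq0$. We fix positive constants
$$
a\geq\|A\|,\qquad \ell\geq L_{\nabla h}+2\rho a^{2},\qquad \Lambda:=aL_{g}.
$$
We write $\partial g(z):=\partial(g+\frac{\rho}{2}\|\cdot\|^{2})(z)-\rho z$. This set is nonempty and weakly compact, and its elements have norm at most $L_{g}$. Let $P_{V}$ be the orthogonal projection onto $V$. Since $N_{V}(x)=V^{\perp}$ for $x\in V$, the residual in \eqref{crit} equals
\begin{equation}\label{res}
\min_{y\in\partial g(z)}\|P_{V}(\nabla h(x)+A^{*}y)\|.
\end{equation}

For $\mu>0$ with $\rho\mu<1$, the Moreau envelope is
$$
g_{\mu}(w):=\min_{z\in\G}\,g(z)+\frac{1}{2\mu}\|w-z\|^{2},
$$
and the unique minimizer is $\prox_{\mu g}(w)$. The envelope is differentiable, with $\nabla g_{\mu}(w)=(w-\prox_{\mu g}(w))/\mu$ (see \cite{BW,LPV}). The optimality condition of the minimization reads
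\begin{equation}\label{graph}
y=\nabla g_{\mu}(w)\quad\Leftrightarrow\quad y\in\partial g(w-\mu y).
\end{equation}
Lipschitz continuity of $g$ gives $g-\mu L_{g}^{2}/2\leq g_{\mu}\leq g$. If $2\rho\mu\leq1$, then $\nabla g_{\mu}$ is $1/\mu$-Lipschitz and $g_{\mu}+\rho\|\cdot\|^{2}$ is convex, by Lemma~\ref{lem_key}.

We set $F_{\mu}:=h+g_{\mu}\circ A$. By \eqref{res} and \eqref{graph}, for every $x\in V$,
\begin{equation}\label{implies}
\|P_{V}\nabla F_{\mu}(x)\|\leq\epsilon\ \Rightarrow\ (x,\prox_{\mu g}(Ax))\text{ is }(\epsilon,\mu L_{g})\text{-critical}.
\end{equation}
The quantity on the left is the one estimated in the proof of \cite[Theorem~3.1]{LPV}. By an \emph{iteration} we mean a bounded number of evaluations of $\nabla h$, $A$, $A^{*}$, $P_{V}$ and a proximity operator of $g$.

\section{Algorithm Projected Geometric Smoothing}\label{sec_alg}
The next algorithm starts from a point that is nearly critical for $F_{\mu+\lambda}$. It removes the excess smoothing $\lambda$ at a geometric rate. The value $\mu=0$ is allowed.

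\begin{algorithm}[H]
\caption{Projected Geometric Smoothing}\label{alg_geo}
\begin{algorithmic}
\Require $x_{0}\in V$, $\mu\geq0$ with $2\rho\mu\leq1$, $\theta\in\left]0,1/2\right]$, and $0<\lambda\leq\theta^{2}a^{2}/(12\ell)$.
\State Set $q\gets1-\theta$, $p\gets\nabla h(x_{0})$, and $y_{0}\gets\nabla g_{\mu+\lambda}(Ax_{0})$.
\State Set $v_{0}\gets P_{V}(p+A^{*}y_{0})$ and $v_{-1}\gets v_{0}$.
\For{$k=1,2,\ldots$}
\State $\nu_{k}\gets\lambda q^{k}/\theta$
\State $x_{k}\gets x_{k-1}-\nu_{k}a^{-2}(2v_{k-1}-v_{k-2})$
\State $s_{k}\gets Ax_{k}+q\nu_{k}y_{k-1}$
\State $z_{k}\gets\prox_{(\mu+\nu_{k})g}(s_{k})$ and $y_{k}\gets(s_{k}-z_{k})/(\mu+\nu_{k})$
\State $v_{k}\gets P_{V}(p+A^{*}y_{k})$
\EndFor
\end{algorithmic}
\end{algorithm}

The condition on $\lambda$ gives
\begin{equation}\label{sum_nu}
S:=\sum_{k\geq1}\nu_{k}=\frac{\lambda q}{\theta^{2}}\leq\frac{a^{2}}{12\ell}\quad\text{and}\quad12\rho S\leq\frac12.
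\end{equation}
Since $\lambda\leq\nu_{1}$ and $\nu_{k}\leq S$, both $\rho(\mu+\lambda)$ and $\rho(\mu+\nu_{k})$ are smaller than $1$. Thus the algorithm is well defined, and $x_{k}\in V$ for all $k$. The main point of the next result is that the first bound does not grow with $k$.

\begin{theorem}\label{teo_geo}
Let $r_{0}:=\|P_{V}\nabla F_{\mu+\lambda}(x_{0})\|$. For all $k\geq1$, the iterates of Algorithm~\ref{alg_geo} satisfy $y_{k}\in\partial g(z_{k})$ and
\begin{align}
\|P_{V}(\nabla h(x_{k})+A^{*}y_{k})\|&\leq2r_{0}+3\theta\Lambda,\label{geo1}\\
\|Ax_{k}-z_{k}\|&\leq(\mu+2\nu_{k})L_{g}.\label{geo2}
\end{align}
If $\mu>0$, then also
\begin{equation}\label{geo3}
\|P_{V}\nabla F_{\mu}(x_{k})\|\leq2r_{0}+3\theta\Lambda+2\Lambda\nu_{k}/\mu.
\end{equation}
\end{theorem}

\begin{proof}
Set $y_{-1}:=y_{0}$ and $\nu_{0}:=\lambda/\theta$. For $k\geq0$, define
$$
d_{k}:=y_{k}-y_{k-1}\quad\text{and}\quad w_{k}:=Ax_{k}-\nu_{k}(y_{k}-qy_{k-1}).
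$$
Then $w_{0}=Ax_{0}-\lambda y_{0}$, and $w_{k}=z_{k}+\mu y_{k}$ for $k\geq1$. By \eqref{graph},
\begin{equation}\label{incl}
y_{k}\in\partial g(w_{k}-\mu y_{k}),\quad\|y_{k}\|\leq L_{g},\quad\|Ax_{k}-w_{k}\|\leq2\nu_{k}L_{g}\quad\text{for all }k\geq0.
\end{equation}
This proves the inclusion and \eqref{geo2}.

Let $\omega:=q+q^{-1}-2=\theta^{2}/q$, so that $\omega\leq2\theta^{2}\leq1/2$. Let $M:=\Id-a^{-2}AP_{V}A^{*}$ and $\|d\|_{M}^{2}:=\langle d,Md\rangle$. Since $0\preceq M\preceq\Id$, we have $\|Md\|\leq\|d\|_{M}$. Consider the energy
$$
E_{k}:=a^{-2}\|v_{k}\|^{2}+\|d_{k}\|_{M}^{2}-\omega\|y_{k}\|^{2}.
$$
Fix $k\geq1$ and put $e_{k}:=(w_{k}-w_{k-1})/\nu_{k}$. As $\nu_{k-1}=\nu_{k}/q$,
\begin{align*}
e_{k}&=-a^{-2}A(2v_{k-1}-v_{k-2})-y_{k}+(q+q^{-1})y_{k-1}-y_{k-2}\\
&=-a^{-2}A(2v_{k-1}-v_{k-2})-(d_{k}-d_{k-1})+\omega y_{k-1}.
\end{align*}
For all $j\geq0$ we have $v_{j}-v_{j-1}=P_{V}A^{*}d_{j}$. Hence $2v_{k-1}-v_{k-2}=v_{k}-P_{V}A^{*}(d_{k}-d_{k-1})$, and
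\begin{equation}\label{ek}
e_{k}=-a^{-2}Av_{k}-M(d_{k}-d_{k-1})+\omega y_{k-1}.
\end{equation}
We pair each term with $d_{k}$. Using $v_{k}\in V$, we get
\begin{align*}
2\langle d_{k},Av_{k}\rangle&=2\langle v_{k}-v_{k-1},v_{k}\rangle\geq\|v_{k}\|^{2}-\|v_{k-1}\|^{2},\\
2\langle d_{k},M(d_{k}-d_{k-1})\rangle&=\|d_{k}\|_{M}^{2}-\|d_{k-1}\|_{M}^{2}+\|d_{k}-d_{k-1}\|_{M}^{2},\\
2\langle d_{k},y_{k-1}\rangle&\leq\|y_{k}\|^{2}-\|y_{k-1}\|^{2}.
\end{align*}
Therefore,
\begin{equation}\label{up}
2\langle d_{k},e_{k}\rangle\leq E_{k-1}-E_{k}-\|d_{k}-d_{k-1}\|_{M}^{2}.
\end{equation}
On the other hand, \eqref{incl} and Lemma~\ref{lem_key} give $\langle d_{k},\nu_{k}e_{k}\rangle\geq-2\rho\nu_{k}^{2}\|e_{k}\|^{2}$. With \eqref{ek}, this yields
\begin{equation}\label{down}
2\langle d_{k},e_{k}\rangle\geq-12\rho\nu_{k}\left(a^{-2}\|v_{k}\|^{2}+\|d_{k}-d_{k-1}\|_{M}^{2}+\omega^{2}L_{g}^{2}\right).
\end{equation}
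Since $12\rho\nu_{k}\leq1$, it follows from \eqref{up} and \eqref{down} that
$$
a^{2}(E_{k}-E_{k-1})\leq12\rho\nu_{k}\left(\|v_{k}\|^{2}+\omega^{2}\Lambda^{2}\right).
$$
Fix $K\geq1$ and let $m:=\max_{0\leq k\leq K}\|v_{k}\|^{2}$. As $d_{0}=0$ and $\|v_{0}\|=r_{0}$, we have $a^{2}E_{0}\leq r_{0}^{2}$. Summing the last inequality and using \eqref{sum_nu}, we obtain
$$
\|v_{k}\|^{2}-\omega\Lambda^{2}\leq a^{2}E_{k}\leq r_{0}^{2}+\tfrac12(m+\omega^{2}\Lambda^{2})\quad\text{for }0\leq k\leq K.
$$
Taking the maximum over $k$ gives $m\leq2r_{0}^{2}+(2\omega+\omega^{2})\Lambda^{2}$. Since $K$ is arbitrary,
$$
\|v_{k}\|\leq R:=\sqrt{2r_{0}^{2}+5\theta^{2}\Lambda^{2}}\quad\text{for all }k\geq-1.
$$
Consequently, for all $k\geq0$,
\begin{equation}\label{length}
\sum_{j>k}\|x_{j}-x_{j-1}\|\leq\frac{3RS}{a^{2}}\,q^{k}\leq\frac{R}{4\ell}\,q^{k}.
\end{equation}
In particular, $\|\nabla h(x_{k})-p\|\leq L_{\nabla h}\|x_{k}-x_{0}\|\leq R/4$. So the left-hand side of \eqref{geo1} is at most $5R/4\leq2r_{0}+3\theta\Lambda$.

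Finally, let $\mu>0$. By \eqref{graph} and \eqref{incl}, $y_{k}=\nabla g_{\mu}(w_{k})$. Thus $\|\nabla g_{\mu}(Ax_{k})-y_{k}\|\leq2\nu_{k}L_{g}/\mu$, and \eqref{geo3} follows from \eqref{geo1}. \qed
\end{proof}

\begin{remark}
Algorithm~\ref{alg_geo} is related to known primal--dual schemes. The extrapolation $2v_{k-1}-v_{k-2}$ is of the type used in \cite{CP}, and damped multipliers appear in \cite{HH}. Comparing consecutive iterates by monotonicity is also a known device \cite{HY}. The new ingredient is that the same factor $q$ damps the multiplier and decreases the parameter. The whole effect of the decrease is then the term $\omega y_{k-1}$ in \eqref{ek}. It has order $\theta^{2}$, and its contribution telescopes.
\end{remark}

With $\mu=0$, the gap disappears in the limit.

\begin{corollary}\label{cor_lim}
If $\mu=0$, then $(x_{k})$ converges to some $\bar{x}\in V$, and
\begin{align*}
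d(-\nabla h(\bar{x}),A^{*}\partial g(A\bar{x})+N_{V}(\bar{x}))&\leq2r_{0}+3\theta\Lambda,\\
\|x_{k}-\bar{x}\|&\leq\frac{2r_{0}+3\theta\Lambda}{5\ell}(1-\theta)^{k}\quad\text{for all }k\geq0.
\end{align*}
\end{corollary}

\begin{proof}
The convergence and its rate follow from \eqref{length}. By \eqref{geo2}, $z_{k}\to A\bar{x}$. A subsequence of $(y_{k})$ converges weakly to some $\bar{y}$. Passing to the limit in
$$
g(z)\geq g(z_{k})+\langle y_{k},z-z_{k}\rangle-\tfrac{\rho}{2}\|z-z_{k}\|^{2}\quad\text{for all }z\in\G,
$$
we get $\bar{y}\in\partial g(A\bar{x})$. We conclude by \eqref{res}, \eqref{geo1} and the weak lower semicontinuity of the norm. \qed
\end{proof}

\section{Geometric smoothing with epochs}\label{sec_epoch}
It remains to find a starting point for Algorithm~\ref{alg_geo}. We use epochs of an accelerated method on proximal subproblems. This technique is known \cite{CDHS,KM,LOZ}, and we include its short analysis for completeness. Given $\sigma>0$ with $2\rho\sigma\leq1$ and $u\in V$, define $\Phi_{u}\colon V\to\R$ by
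$$
\Phi_{u}(x):=h(u)+\langle\nabla h(u),x-u\rangle+g_{\sigma}(Ax)+\ell\|x-u\|^{2}.
$$
Since $2\rho a^{2}\leq\ell$, this function is $\ell$-strongly convex on the Hilbert space $V$. Its gradient is $\kappa\ell$-Lipschitz, where $\kappa:=2+a^{2}/(\ell\sigma)$. We denote by $\AG(\Phi_{u},u,N)$ the output of the method of Lemma~\ref{lem_ag}, which takes $2N$ gradient steps.

\begin{algorithm}[H]
\caption{Projected geometric smoothing with epochs}\label{alg_epoch}
\begin{algorithmic}
\Require $u_{0}\in V$, tolerance $\epsilon\in\left]0,\Lambda\right]$, and $\mu>0$ with $2\rho\mu\leq1$.
\State Set $\theta\gets\epsilon/(10\Lambda)$ and $\lambda\gets\theta^{2}a^{2}/(12\ell)$.
\State Set $\sigma\gets\mu$ if $\mu\geq\lambda$, and $\sigma\gets\mu+\lambda$ otherwise. Set $N\gets\lceil\sqrt{6\kappa}\,\rceil$.
\For{$j=0,1,\ldots$}
\State $u_{j+1}\gets\AG(\Phi_{u_{j}},u_{j},N)$
\State If $\|P_{V}\nabla F_{\sigma}(u_{j+1})\|\leq\epsilon/4$, set $x_{0}\gets u_{j+1}$ and leave the loop.
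\EndFor
\State If $\mu\geq\lambda$, return $x_{0}$.
\State Otherwise, run $K:=\lceil\theta^{-1}\log(\lambda/(\theta^{2}\mu))\rceil$ iterations of Algorithm~\ref{alg_geo} and return $x_{K}$.
\end{algorithmic}
\end{algorithm}

Our main result is the following. Taking $\mu=\delta/L_{g}$ gives \eqref{bound}.

\begin{theorem}\label{teo_main}
Assume that $\Delta:=F(u_{0})-\inf_{V}F<+\infty$, and set $J:=1+\ell(\Delta+\mu L_{g}^{2})/\epsilon^{2}$. Then Algorithm~\ref{alg_epoch} returns $x\in V$ with $\|P_{V}\nabla F_{\mu}(x)\|\leq\epsilon$. In particular,
\begin{align*}
d(-\nabla h(x),A^{*}\partial g(\prox_{\mu g}(Ax))+N_{V}(x))&\leq\epsilon,\\
\|Ax-\prox_{\mu g}(Ax)\|&\leq\mu L_{g}.
\end{align*}
Up to an absolute constant factor, the total number of iterations is at most
\begin{equation}\label{count}
J\left(1+\min\left\{\frac{a}{\sqrt{\ell\mu}},\frac{\Lambda}{\epsilon}\right\}\right)+\frac{\Lambda}{\epsilon}\log\left(1+\frac{a^{2}}{\ell\mu}\right),
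\end{equation}
and the number of evaluations of $\nabla h$ is at most $J$.
\end{theorem}

\begin{proof}
If $\mu<\lambda$, then $2\rho\sigma\leq4\rho\lambda\leq\theta^{2}/6$. So $2\rho\sigma\leq1$ in both cases. Fix an epoch $j$ and write $\Phi:=\Phi_{u_{j}}$. Let $\hat{u}$ be the minimizer of $\Phi$ and $t_{j}:=\|u_{j}-\hat{u}\|$. By Lemma~\ref{lem_ag} and the choice of $N$, $\|\nabla\Phi(u_{j+1})\|\leq\ell t_{j}/2$. Strong convexity then gives
$$
\|u_{j+1}-\hat{u}\|\leq\frac{t_{j}}{2},\qquad\Phi(u_{j+1})-\Phi(\hat{u})\leq\frac{\ell t_{j}^{2}}{8},\qquad\Phi(u_{j})-\Phi(\hat{u})\geq\frac{\ell t_{j}^{2}}{2}.
$$
By the descent lemma, $F_{\sigma}\leq\Phi$ on $V$, with equality at $u_{j}$. Hence
$$
F_{\sigma}(u_{j+1})\leq F_{\sigma}(u_{j})-\tfrac38\ell t_{j}^{2}.
$$
Moreover, $\|u_{j+1}-u_{j}\|\leq3t_{j}/2$, so
$$
\|P_{V}\nabla F_{\sigma}(u_{j+1})\|\leq\|\nabla\Phi(u_{j+1})\|+(L_{\nabla h}+2\ell)\|u_{j+1}-u_{j}\|\leq5\ell t_{j}.
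$$
Thus an epoch that fails the stopping test has $t_{j}>\epsilon/(20\ell)$, and it decreases $F_{\sigma}$ by at least $3\epsilon^{2}/(3200\ell)$. Since $\lambda L_{g}^{2}=\epsilon^{2}/(1200\ell)$, we have
$$
F_{\sigma}(u_{0})-\inf_{V}F_{\sigma}\leq\Delta+\frac{\sigma L_{g}^{2}}{2}\leq\frac{J\epsilon^{2}}{\ell}.
$$
Therefore, there are $\mathcal{O}(J)$ epochs. Each uses one new gradient of $h$ and $2N+1$ iterations. As $\sigma\geq\max\{\mu,\lambda\}$,
$$
\kappa\leq2+\min\left\{\frac{a^{2}}{\ell\mu},\frac{1200\Lambda^{2}}{\epsilon^{2}}\right\}.
$$
This accounts for the first term in \eqref{count} and settles the case $\mu\geq\lambda$.

Let $\mu<\lambda$. Theorem~\ref{teo_geo} applies with $r_{0}\leq\epsilon/4$, and $\nu_{K}\leq\lambda e^{-\theta K}/\theta\leq\theta\mu$. By \eqref{geo3},
$$
\|P_{V}\nabla F_{\mu}(x_{K})\|\leq\frac{\epsilon}{2}+5\theta\Lambda=\epsilon.
$$
Finally, $K\leq1+(10\Lambda/\epsilon)\log(a^{2}/(12\ell\mu))$, which gives the second term in \eqref{count}. The bounds on the residual and the gap follow from \eqref{implies}. \qed
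\end{proof}

With $\mu$ of order $k^{-\alpha}$, the theorem gives the first three rows of the table in the introduction. The last row holds for all large $k$ along a single run, with no knowledge of $\Delta$.

\begin{corollary}\label{cor_rate}
Assume that $\inf_{V}F>-\infty$, and let $C>0$ satisfy $2\rho C\leq1$. For $l=0,1,\ldots$, run Algorithm~\ref{alg_epoch} from $u_{0}$ with $\epsilon=2^{-l}\Lambda$ and $\mu=C\exp(-4^{l})$. After $k$ iterations in total, let $x$ and $\mu$ belong to the last completed run. There are constants $c,\widetilde{C}>0$ such that, for all sufficiently large $k$,
\begin{align*}
d(-\nabla h(x),A^{*}\partial g(\prox_{\mu g}(Ax))+N_{V}(x))&\leq\widetilde{C}k^{-1/3},\\
\|Ax-\prox_{\mu g}(Ax)\|&\leq CL_{g}\exp(-ck^{2/3}).
\end{align*}
\end{corollary}

\begin{proof}
By \eqref{count}, run $l$ takes at most $c_{1}8^{l}$ iterations, where $c_{1}$ depends only on $a$, $\ell$, $L_{g}$, $\Delta$ and $C$. If $l$ is the last completed run, then $k\leq\sum_{i=0}^{l+1}c_{1}8^{i}\leq10c_{1}8^{l}$. Hence $2^{l}\geq(k/(10c_{1}))^{1/3}$, and Theorem~\ref{teo_main} gives both bounds. \qed
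\end{proof}

\section{Lower bounds}\label{sec_low}
Let $\mathcal{P}$ be the class of problems \eqref{prob} with the following properties: $V=\H=\G$ is the space of square summable sequences, $\nabla h$ is $1$-Lipschitz, $\|A\|\leq1$, $g$ is convex and $1$-Lipschitz, and $F(0)-\inf F\leq1$.

We give the method full knowledge of $g$, so that proximity operators are free. A \emph{query} $(x,y)\in\H\times\G$ returns $h(x)$, $\nabla h(x)$, $Ax$ and $A^{*}y$. A method is \emph{deterministic} if each query, and the output, is a function of $g$ and of the previous answers.

\begin{theorem}\label{teo_low}
There is an absolute constant $c>0$ with the following property. Let $0<\epsilon\leq10^{-3}$, and consider a deterministic method that makes at most $N$ queries.
\begin{enumerate}
\item[(i)] Let $0<\delta\leq\epsilon^{2}$. If the method returns an $(\epsilon,\delta)$-critical pair for every problem in $\mathcal{P}$, then
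$$
N\geq c\left(\epsilon^{-3}+\epsilon^{-1}\log(1/\delta)\right).
$$
\item[(ii)] Let $0<\mu\leq1$. If the method returns $x$ with $\|\nabla F_{\mu}(x)\|\leq\epsilon$ for every problem in $\mathcal{P}$, then
$$
N\geq c\left(\epsilon^{-2}\min\{\mu^{-1/2},\epsilon^{-1}\}+\epsilon^{-1}\log(1/\mu)\right).
$$
\end{enumerate}
\end{theorem}

The proof uses two instances. The first is a bidiagonal system, in the tradition of \cite{Nem,OX}. The second inserts chains of weighted differences into a function of the type introduced in \cite{CDHS2}. That architecture comes from \cite{PZL}, where it gives the order $\epsilon^{-3}$ for minimax problems under a different criterion.

\begin{proof}
In both instances, Lemma~\ref{lem_rot} provides linear isometries $U$ and $W$, and the problem is
$$
h=\bar{h}\circ U^{*},\qquad A=W\bar{A}U^{*},\qquad g=\|\cdot-b\|,\qquad b=W\bar{b}.
$$
Let $(x,z)$ be the output. In case (i), choose $y\in\partial g(z)$ attaining \eqref{res}. In case (ii), set $z:=\prox_{\mu g}(Ax)$ and $y:=\nabla g_{\mu}(Ax)$. With $\xi:=U^{*}x$ and $\eta:=W^{*}y$, both cases give
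\begin{equation}\label{low_res}
\|\nabla\bar{h}(\xi)+\bar{A}^{*}\eta\|\leq\epsilon.
\end{equation}
In case (i), we also have
\begin{equation}\label{dich}
\|\bar{A}\xi-\bar{b}\|>3\delta\quad\Rightarrow\quad y=\frac{z-b}{\|z-b\|}\ \text{ and }\ \|\eta\|>\frac12.
\end{equation}
Indeed, the premise gives $\|z-b\|>2\delta$, which determines $y$. Since $Ax-b$ lies in the range of $W$, the component of $z-b$ orthogonal to that range has norm at most $\delta$. Hence $\|\eta\|^{2}>3/4$.

\smallskip
\noindent\emph{The logarithmic term in (i).} Let $q:=1-4\epsilon$ and $T:=\lfloor\log(1/\delta)/(16\epsilon)\rfloor\geq1$. Take $\bar{h}=0$ and $\bar{b}=(1,0,\ldots,0)\in\R^{T+1}$. Define $\bar{A}\colon\R^{T}\to\R^{T+1}$ by
$$
(\bar{A}^{*}\eta)_{j}=\tfrac12(\eta_{j}-q\eta_{j+1}),\qquad j=1,\ldots,T.
$$
The resulting problem belongs to $\mathcal{P}$. The data form a chain, in the sense of Section~\ref{sec_rot}, for the order $\eta_{1},\xi_{1},\eta_{2},\ldots,\xi_{T},\eta_{T+1}$. Suppose that $N<2T$. Then $(W^{*}z)_{T+1}=0$ by Lemma~\ref{lem_rot}.

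The vector $\zeta:=(q^{T},\ldots,q,1)$ satisfies $\bar{A}^{*}\zeta=0$ and $\|\zeta\|^{2}\leq1/(4\epsilon)$. Also, $q^{T}\geq e^{-8\epsilon T}\geq\sqrt{\delta}$. Thus
$$
\|\bar{A}\xi-\bar{b}\|\geq\frac{\langle\bar{b},\zeta\rangle}{\|\zeta\|}\geq2\sqrt{\epsilon\delta}>3\delta.
$$
By \eqref{dich}, $\eta_{T+1}=0$ and $\|\eta\|>1/2$. The triangle inequality then gives $\|\bar{A}^{*}\eta\|\geq\frac12(1-q)\|\eta\|>\epsilon$, which contradicts \eqref{low_res}. Hence $N\geq2T$.

\smallskip
\noindent\emph{The polynomial terms.} Let $\psi(s)$ be equal to $0$ for $s\leq0$, to $s^{2}(3-2s)$ on $[0,1]$, and to $1$ for $s\geq1$. Let $\varphi(t):=2+\arctan t$ and
$$
H(s,t):=\psi(-s)\varphi(-t)-\psi(s)\varphi(t).
$$
At most one of the two products is nonzero. So $|H|\leq4$, and the second derivatives $H_{ss}$, $H_{st}$, $H_{tt}$ are bounded almost everywhere by $24$, $3/2$, $1$. In particular, $\nabla H$ is $30$-Lipschitz. Both partial derivatives of $H$ are nonpositive, $H$ and $\nabla H$ vanish when $s=0$, and
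\begin{equation}\label{push}
\partial_{t}H(s,t)\leq-1/5\quad\text{whenever }|s|\geq1\text{ and }|t|\leq2.
\end{equation}

Now set $\tau:=300\epsilon$ and $T:=\lfloor1/(12000\epsilon^{2})\rfloor$. Let $n:=\lfloor1/(20\epsilon)\rfloor$ in case (i), and $n:=\lfloor\min\{1/(20\epsilon),\mu^{-1/2}\}\rfloor$ in case (ii). The variable $\xi$ consists of $T$ blocks $(\xi_{i,0},\ldots,\xi_{i,n})$. Put $\beta_{0}=\beta_{n}=n^{-1/2}$, and $\beta_{j}=1$ for $0<j<n$. With the convention $\xi_{0,n}:=\tau$, define $\bar{b}:=0$ and
\begin{align*}
\bar{h}(\xi)&:=\frac{\tau^{2}}{30}\sum_{i=1}^{T}H\left(\frac{\xi_{i-1,n}}{\tau},\frac{\xi_{i,0}}{\tau}\right),\\
(\bar{A}\xi)_{i,j}&:=\tfrac12(\beta_{j-1}\xi_{i,j-1}-\beta_{j}\xi_{i,j}),\qquad1\leq i\leq T,\ 1\leq j\leq n.
\end{align*}
The summands of $\bar{h}$ involve disjoint variables, so $\nabla\bar{h}$ is $1$-Lipschitz. Moreover, $\|\bar{A}\|\leq1$, $F(0)\leq0$, and $F\geq-4T\tau^{2}/30\geq-1$. Hence the problem belongs to $\mathcal{P}$.

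List the blocks consecutively, each in the order $\xi_{i,0},\eta_{i,1},\xi_{i,1},\ldots,\eta_{i,n},\xi_{i,n}$. Since $\nabla H(0,\cdot)=0$, the data form a chain. Suppose that $N<(T-1)(2n+1)$. Then $\xi_{T,0}=0$ by Lemma~\ref{lem_rot}.

In each block, the vector $\zeta:=(1,n^{-1/2},\ldots,n^{-1/2},1)$ lies in the kernel of $\bar{A}$, and $\|\zeta\|^{2}\leq3$. Block $i$ of $\nabla\bar{h}(\xi)$ is supported on its first and last entries, and both are nonpositive. Therefore,
$$
\|(\nabla\bar{h}(\xi))_{i}\|\leq|\langle(\nabla\bar{h}(\xi))_{i},\zeta\rangle|\leq\sqrt3\,\|(\nabla\bar{h}(\xi)+\bar{A}^{*}\eta)_{i}\|.
$$
Together with \eqref{low_res}, this gives
\begin{equation}\label{small}
\|\nabla\bar{h}(\xi)\|\leq\sqrt3\,\epsilon\quad\text{and}\quad\|\bar{A}^{*}\eta\|\leq3\epsilon.
\end{equation}
Next, $\eta_{i,j}=2\sum_{l=0}^{j-1}(\bar{A}^{*}\eta)_{i,l}/\beta_{l}$ and $\sum_{l=0}^{n-1}\beta_{l}^{-2}\leq2n$. By the Cauchy--Schwarz inequality,
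$$
\|\eta\|\leq2\sqrt2\,n\|\bar{A}^{*}\eta\|\leq9n\epsilon<1/2.
$$
In case (i), \eqref{dich} now gives $\|\bar{A}\xi\|\leq3\epsilon^{2}$. In case (ii), $\eta=\bar{A}\xi/\max\{\mu,\|\bar{A}\xi\|\}$, so $\|\bar{A}\xi\|=\mu\|\eta\|\leq9n\epsilon\mu$. In both cases, for every $i$,
$$
|\xi_{i,0}-\xi_{i,n}|=2\sqrt{n}\,\Big|\sum_{j=1}^{n}(\bar{A}\xi)_{i,j}\Big|\leq2n\|\bar{A}\xi\|\leq18\epsilon\leq\tau.
$$
Let $i$ be the first index with $|\xi_{i,0}|\leq2\tau$. It exists because $\xi_{T,0}=0$. Then $|\xi_{i-1,n}|\geq\tau$, by the last estimate if $i>1$ and by convention if $i=1$. So \eqref{push} gives $\|\nabla\bar{h}(\xi)\|\geq\tau/150=2\epsilon$, which contradicts \eqref{small}. Hence $N\geq(T-1)(2n+1)$.

This proves (i) and the first term in (ii). If $\mu\leq\epsilon^{2}$, the second term in (ii) follows from (i) and \eqref{implies}. If $\mu>\epsilon^{2}$, it is dominated by the first term, since $\log(1/\mu)\leq2\mu^{-1/2}$. \qed
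\end{proof}

\begin{remark}
On $\mathcal{P}$ we may take $a=\ell=L_{g}=1$, and Theorems~\ref{teo_main} and~\ref{teo_low} agree up to a constant factor. Both exponents in Corollary~\ref{cor_rate} are therefore optimal in the worst case. A gap $\mathcal{O}(k^{-\alpha})$ with $\alpha>2/3$ excludes a residual $o(k^{-1/3})$. A residual $\mathcal{O}(k^{-1/3})$ forces $\log(1/\delta)=\mathcal{O}(k^{2/3})$. Letting $\delta\to0$ also shows that no fixed number of queries guarantees a zero gap.
\end{remark}

\section{Applications}\label{sec_app}
\subsection{Distributionally Robust Optimization and Max Dispersion}
In \cite[Section~6]{LPV}, a discrete distributionally robust problem and the max dispersion problem are penalized into the form
$$
\min_{x\in V}\ \frac{\gamma}{2}d^{2}(x,\mathcal{B})-\sigma\|x\|^{2}+\sup_{c\in\mathcal{C}}\langle c,Ax+b\rangle.
$$
Here $\mathcal{B}\subset\R^{n}$ is compact and convex, $\mathcal{C}$ is a nonempty closed convex subset of the probability simplex, and $\gamma>2\sigma>0$, so the objective is coercive. Let $h$ be the sum of the first two terms, and let $g(w):=\sup_{c\in\mathcal{C}}\langle c,w+b\rangle$. Then $g$ is convex and $1$-Lipschitz, and $\nabla g_{\mu}(w)=P_{\mathcal{C}}((w+b)/\mu)$.

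For $\mu\leq1$, Theorem~\ref{teo_main} uses $\mathcal{O}(\epsilon^{-3}+\epsilon^{-1}\log(1/\mu))$ projections onto $\mathcal{C}$. It yields $x\in V$ and $c:=\nabla g_{\mu}(Ax)\in\mathcal{C}$ with
$$
\|P_{V}(\nabla h(x)+A^{*}c)\|\leq\epsilon\quad\text{and}\quad\langle c,Ax+b\rangle\geq g(Ax)-\mu/2.
$$
The second inequality holds because $c$ maximizes $\langle\cdot,Ax+b\rangle-\frac{\mu}{2}\|\cdot\|^{2}$ over $\mathcal{C}$. Thus the distribution that certifies stationarity is a worst-case distribution up to any prescribed accuracy, at a logarithmic cost.

\subsection{Constrained LASSO}
Let $h(x)=\|Bx-b\|^{2}$ on $\R^{n}$, $V=\ker Q$ for a matrix $Q$, and $A=\Id$. Let $g$ be the $\ell^{1}$ norm or one of the MCP and SCAD penalties considered in \cite[Section~6.2]{LPV}. These functions are nonnegative, Lipschitz and weakly convex, so Theorem~\ref{teo_main} applies. With $\mu=\delta/L_{g}$, the thresholded point $z=\prox_{\mu g}(x)$ satisfies
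$$
\|Qz\|\leq\|Q\|\delta\quad\text{and}\quad d(-\nabla h(z),\partial g(z)+V^{\perp})\leq\epsilon+L_{\nabla h}\delta
$$
after $\mathcal{O}(\epsilon^{-3}+\epsilon^{-1}\log(1/\delta))$ iterations. The constant does not involve the conditioning of $Q$ or any error bound.

\section{Conclusions}\label{sec_conc}
For problem \eqref{prob}, the polynomial trade-off between the residual and the gap ends when the gap reaches $\epsilon^{2}$. From there, each halving of the gap costs $\mathcal{O}(1/\epsilon)$ iterations, and the iterates converge linearly to a point with residual at most $\epsilon$ and zero gap. The resulting complexity $\Theta(\epsilon^{-3}+\epsilon^{-1}\log(1/\delta))$ is optimal for deterministic methods when $\delta\leq\epsilon^{2}$. For making $P_{V}\nabla F_{\mu}$ small, our bound is optimal for every $\mu\in\left]0,1\right]$. Our lower bounds do not cover randomized methods, nor arbitrary $(\epsilon,\delta)$-critical pairs with $\delta>\epsilon^{2}$.

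\appendix
\section{Appendix}
\subsection{Key inequalities}
\begin{lemma}\label{lem_key}
Let $\mu\geq0$ with $2\rho\mu\leq1$. If $y\in\partial g(w-\mu y)$ and $y'\in\partial g(w'-\mu y')$, then
$$
\langle y-y',w-w'\rangle\geq-2\rho\|w-w'\|^{2}\quad\text{and}\quad\mu\|y-y'\|\leq\|w-w'\|.
$$
\end{lemma}

\begin{proof}
Put $d:=y-y'$, $e:=w-w'$ and $f:=e-\mu d$. Weak convexity gives $\langle d,f\rangle\geq-\rho\|f\|^{2}$. Since $\|f\|^{2}\leq2\|e\|^{2}+2\mu^{2}\|d\|^{2}$, we get
$$
\langle d,e\rangle=\langle d,f\rangle+\mu\|d\|^{2}\geq-2\rho\|e\|^{2}+\mu(1-2\rho\mu)\|d\|^{2}\geq-2\rho\|e\|^{2}.
$$
Also, $\|e\|^{2}=\|f+\mu d\|^{2}\geq(1-2\rho\mu)\|f\|^{2}+\mu^{2}\|d\|^{2}\geq\mu^{2}\|d\|^{2}$. \qed
\end{proof}

The next lemma combines two published estimates, as suggested in \cite{NGGD}.

\begin{lemma}\label{lem_ag}
Let $\Phi$ be a convex function on a Hilbert space, with an $L$-Lipschitz gradient and a minimizer $\hat{u}$. Starting from $u$, take $N$ steps of the fast gradient method \cite{BT} and then $N$ steps of the method OGM-G \cite{KF}. The resulting point $\AG(\Phi,u,N)$ satisfies
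$$
\|\nabla\Phi(\AG(\Phi,u,N))\|\leq3L\|u-\hat{u}\|/N^{2}.
$$
\end{lemma}

\begin{proof}
Let $u'$ and $u''$ be the outputs of the two methods. By \cite[Theorem~4.4]{BT} and \cite[Theorem~6.1]{KF}, respectively,
$$
\Phi(u')-\Phi(\hat{u})\leq\frac{2L\|u-\hat{u}\|^{2}}{(N+1)^{2}}\quad\text{and}\quad\|\nabla\Phi(u'')\|^{2}\leq\frac{4L(\Phi(u')-\Phi(\hat{u}))}{(N+1)^{2}}.
$$
These results are stated in finite dimension. They apply here after restricting $\Phi$ to the span of $u$, $\hat{u}$ and the gradients at all the iterates, which does not change the iterates. Combining them gives the claim. \qed
\end{proof}

\subsection{Chains and rotations}\label{sec_rot}
Let $\bar{h}\colon\R^{d}\to\R$ be differentiable, let $\bar{A}\colon\R^{d}\to\R^{m}$ be linear, and let $\bar{b}\in\R^{m}$. Arrange the $d+m$ coordinates of $\R^{d}\times\R^{m}$ in one list. We say that these data form a \emph{chain} if the following conditions hold:
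\begin{itemize}
\item $\bar{b}$ vanishes after position $1$;
\item for every $t\geq1$, if $\xi$ and $\eta$ vanish after position $t$, then $\nabla\bar{h}(\xi)$, $\bar{A}\xi$ and $\bar{A}^{*}\eta$ vanish after position $t+1$.
\end{itemize}
The next lemma is the usual resisting oracle argument (see \cite{CDHS2,Nem,OX}). The spaces are those of Section~\ref{sec_low}.

\begin{lemma}\label{lem_rot}
Consider a chain and a deterministic method that makes at most $N$ queries. There are linear isometries $U\colon\R^{d}\to\H$ and $W\colon\R^{m}\to\G$ with the following property. On the problem $h=\bar{h}\circ U^{*}$, $A=W\bar{A}U^{*}$, $g=\|\cdot-W\bar{b}\|$, the output $(x,z)$ is such that $U^{*}x$ and $W^{*}z$ vanish after position $N+1$.
\end{lemma}

\begin{proof}
We may assume that the method makes exactly $N$ queries and that $N+1<d+m$. Each position corresponds to a column of $U$ or $W$. Choose any unit vector as the column in position $1$. This determines $g$.

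For $t=1,\ldots,N$, we choose the column in position $t+1$ after seeing query $t$. We take a unit vector orthogonal to all earlier columns and to all queried vectors of the same space. Every later column will also be orthogonal to query $t$, so the coordinates of that query vanish after position $t$. By the chain property, its answer depends only on the first $t+1$ columns, which are already fixed. Hence the answer is correct for the final problem.

After the output is produced, choose the remaining columns in the same way, and also orthogonal to $x$ in $\H$ and to $z$ in $\G$. \qed
\end{proof}

\end{document}
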